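# ON THE EXISTENCE OF BAHADUR EFFICIENT ESTIMATES IN GENERAL PARAMETER SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which models admit an estimate, of any kind, that generates locally optimal estimates in the sense of Bahadur at every parameter value. For separable families of positive densities whose likelihood ratios have continuous moments, we give a necessary and sufficient condition and a formula for the best attainable efficiency. Every convex family of continuous densities on a compact metric space, bounded between two positive constants, admits such an estimate. We also treat uniformly bounded regression classes with a known uniform random design and normal errors of known variance. For convex functions an optimal estimate exists if and only if the domain is a polytope. For Sobolev balls of $W^{k,p}([0,1]^d)$ one exists if and only if $kp\ge d$. For monotone functions we find the best efficiency exactly. It is less than one, and least squares does not attain it.

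*Key words and phrases:* Bahadur bound, convex regression, Hellinger transform, Kullback-Leibler information, large deviations, monotone regression.

## 1. Introduction

Consider independent observations $Y_1,Y_2,\ldots$ with common distribution $P_\theta$, $\theta\in\Theta$, having density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. We identify $\theta$ with $P_\theta$. For any probability measure $Q$ on the sample space, $K(Q,\theta)=\int\log(dQ/dP_\theta)\,dQ\le\infty$ denotes the Kullback-Leibler information. If $g$ maps $\Theta$ into a space with metric $D$, no consistent estimate $T_n$ can make $P_\theta(D(T_n,g(\theta))>\varepsilon)$ decay with an exponent larger than

$$b(\varepsilon,\theta)=\inf\{K(\eta,\theta):\eta\in\Theta,\ D(g(\eta),g(\theta))>\varepsilon\};$$

see Bahadur (1960) and Bahadur, Gupta and Zabell (1980). For an estimate $U=\{U_n\}$ with values in $\Theta$, put

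$$I(t,\theta)=\liminf_{n\to\infty}-\frac1n\log P_\theta(K(U_n,\theta)\ge t),\qquad \mathrm{eff}(U,\theta)=\liminf_{t\to0+}\frac{I(t,\theta)}t. \tag{1.1}$$

We call $U$ *$c$-efficient* if $\mathrm{eff}(U,\theta)\ge c$ for every $\theta\in\Theta$. An error larger than $\varepsilon$ in $g(U_n)$ forces $K(U_n,\theta)\ge b(\varepsilon,\theta)$, which gives the following.

**Proposition 1.** (Bahadur (1983), for $c=1$) *If $U$ is $c$-efficient and $0<b(\varepsilon,\theta)\to0$ as $\varepsilon\to0$, then*

$$\limsup_{\varepsilon\to0}\limsup_{n\to\infty}\frac1{nb(\varepsilon,\theta)}\log P_\theta\big(D(g(U_n),g(\theta))>\varepsilon\big)\le-c.$$

In the terminology of Shen (2001), a 1-efficient estimate generates locally optimal estimates. We call it a *generator*. Extending the finite-dimensional theory of Bahadur (1960, 1967), Shen showed that sieve maximum likelihood estimates are generators under conditions on derivatives of the likelihood, on supremum norms and on metric entropy. When those conditions fail, the fault may lie with maximum likelihood or with the model. We therefore ask which models have a generator at all, and what the value is of

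$$\mathrm{eff}(\Theta)=\sup\{c\in[0,1]:\text{a $c$-efficient estimate exists}\}. \tag{1.2}$$

Earlier work on attainability addresses different questions. For fixed $\varepsilon$ the bound is in general not attained (Rukhin (1983)). Kester and Kallenberg (1986) showed that it is attained in exponential families with a convex natural parameter set, and in general not in curved ones. In regular curved families this loss disappears as $\varepsilon\to0$. Sievers (1978), Puhalskii and Spokoiny (1998) and Hayashi (2006) obtained other bounds by requiring equivariance or by taking a worst case over parameter values. Ermakov (2025) extended the local lower bound to moderate deviations. Criterion (1.2) is local in $t$ and demands no uniformity in $\theta$, and we know of no earlier determination of it for general models.

Under a continuity condition on moments of likelihood ratios, Theorem 1 reduces the existence of a $c$-efficient estimate to a geometric problem. Theorem 2 identifies $\mathrm{eff}(\Theta)$ through countable decompositions of $\Theta$. Neither result assumes derivatives, compactness or entropy bounds. Theorems 3 and 4 make the answer explicit for convex classes of bounded densities and regression functions. In particular, familiar convex models of finite bracketing entropy turn out to have no generator. Our estimates are existence constructions and are not proposed for computation.

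Several of the tools are old. Deciding by intersections of information balls goes back to Hoeffding (1965), and to Tuncel (2005) for finitely many hypotheses. The intersection property of Section 2 is modeled on that of Kirszbraun (1934). Countable unions of closed sets occur in the consistency criterion of Dembo and Peres (1994). Our rule for combining pieces favors some parameter values over others, as does the estimate of Hodges (Le Cam (1953)).

General models are treated in Section 2 and convex models in Section 3. Section 4 contains the examples, and Section 5 the proofs.

## 2. The Best Attainable Efficiency

Topological notions refer to the Hellinger distance $h$, where $h^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2\le K(Q,P)$.

**Condition A1)** Each $p_\theta$ is positive, and $\Theta$ is separable.

**Condition A2)** For each $\theta\in\Theta$ and each real $a$, $E_\theta(p_\eta/p_\theta)^a\to1$ as $\eta\to\theta$ in $\Theta$.

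Call a function $f:\Theta\to[0,\infty]$ *feasible* if, for every finite $S\subset\Theta$ and every $\delta>0$, some $\eta\in\Theta$ satisfies

$$K(\eta,\theta)\le f(\theta)+\delta\quad\text{for all }\theta\in S. \tag{2.1}$$

A function given only on a subset of $\Theta$ is taken to be infinite elsewhere. Throughout, $Q$ ranges over all probability measures on the sample space.

**Theorem 1.** *Suppose A1)-A2) hold and $0<c\le1$. A $c$-efficient estimate exists if and only if each $Q$ can be assigned a feasible function $f_Q$ in such a way that, for every $\theta\in\Theta$,*

$$\limsup_{x\to0+}\frac{\phi(x,\theta)}x\le\frac1c,\quad\text{where }\ \phi(x,\theta)=\sup\{f_Q(\theta):K(Q,\theta)\le x\}. \tag{2.2}$$

The speed of convergence in (2.2) may depend on $\theta$ arbitrarily. The next theorem shows what this freedom is worth. Call $F\subset\Theta$ a *$c$-set* if, for every $Q$, the function $K(Q,\cdot)/c$ on $F$ is feasible. Thus, whenever finitely many open information balls centered in $F$ have a common point, they have a common point in $\Theta$ once their radii are divided by $c$.

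**Theorem 2.** *Suppose A1)-A2) hold and $0<c\le1$. If $\Theta$ is a countable union of $c$-sets, then a $c$-efficient estimate exists. If $c<\mathrm{eff}(\Theta)$, then $\Theta$ is a countable union of closed $c$-sets. Hence, with $\sup\emptyset=0$,*

$$\mathrm{eff}(\Theta)=\sup\{c\in(0,1]:\Theta\text{ is a countable union of $c$-sets}\}. \tag{2.3}$$

**Remarks**

1. A $c$-set of a submodel is a $c$-set of $\Theta$. Therefore $\mathrm{eff}(\bigcup_k\Theta_k)\ge\inf_k\mathrm{eff}(\Theta_k)$ for every countable union satisfying A1)-A2), however the submodels meet or accumulate.

2. The supremum in (1.2) need not be attained (Example 5). So the criterion of Theorem 1 for a generator cannot be replaced by $\mathrm{eff}(\Theta)=1$.

## 3. Convex Parameter Spaces

Let $\nu$ be a probability measure on a space $\mathcal X$ with $L_2(\nu)$ separable. Unmarked integrals and the norms $\|\cdot\|_q$ refer to $\nu$. Let $\Theta$ be a convex set of functions with values in $[M_1,M_2]$, and put $L=M_2-M_1$. We consider two models.

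*Density model.* $M_1>0$, and $Y$ has density $\theta$ with respect to $\nu$.

*Regression model.* $Y=(X,Z)$, where $X\sim\nu$ and $Z\mid X\sim N(\theta(X),\sigma^2)$. Both $\nu$ and $\sigma$ are known, as in Example 3 of Shen (2001).

In the regression model $K(\eta,\theta)=\|\eta-\theta\|_2^2/2\sigma^2$, so (1.1) is the ordinary local Bahadur efficiency for the $L_2$ distance. There we also have $E_\theta(p_\eta/p_\theta)^a=\int\exp\{a(a-1)(\eta-\theta)^2/2\sigma^2\}$. In both models $h$ is equivalent to the $L_2$ distance, and A1)-A2) hold by bounded convergence.

Let $\pi=(\pi_\theta)$ denote a finitely supported probability distribution on $\Theta$. Define

$$\bar\theta=\sum\pi_\theta\theta,\qquad v=\sum\pi_\theta(\theta-\bar\theta)^2,\qquad H(\pi)=-\log\int\prod p_\theta^{\pi_\theta}\,d\mu .$$

If $P_\pi$ has density proportional to $\prod p_\theta^{\pi_\theta}$, then for every $Q$,

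$$\sum\pi_\theta K(Q,\theta)=H(\pi)+K(Q,P_\pi). \tag{3.1}$$

Write $\kappa(x)=(1-e^{-x})/x$. This function decreases from 1 to 0 on $(0,\infty)$.

**Theorem 3.** (a) *In either model, $F$ is a $c$-set if and only if every $\pi$ on $F$ satisfies*

$$c\inf_{\eta\in\Theta}\sum\pi_\theta K(\eta,\theta)\le H(\pi). \tag{3.2}$$

(b) *In the regression model, a $\kappa(L^2/8\sigma^2)$-efficient estimate exists.*

(c) *In the regression model, suppose that for all $\eta,\theta$ in some uncountable subset of $\Theta$ the function $V=(\eta-\theta)^2/8\sigma^2$ satisfies $\int(1-e^{-V})\le\lambda\int V$. Then $\mathrm{eff}(\Theta)\le\lambda$.*

Full efficiency is governed by fourth moments. Call $F\subset\Theta$ *$\varepsilon$-flat* if

$$\|\eta-\theta\|_4^4\le\varepsilon\|\eta-\theta\|_2^2\quad\text{for all }\eta,\theta\in F.$$

**Theorem 4.** (a) *In either model, if for every $\varepsilon>0$ the set $\Theta$ is a countable union of convex $\varepsilon$-flat sets, then a generator exists.*

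(b) *In the regression model, $\mathrm{eff}(\Theta)=1$ if and only if, for every $\varepsilon>0$, $\Theta$ is a countable union of $\varepsilon$-flat sets.*

For comparison we bound the efficiency of estimates that do not rely on knowing the design.

**Proposition 2.** *In the regression model, suppose $U_n$ is $L_2(\nu)$-consistent on $\Theta$ under every design whose $\nu$-density is bounded away from zero and infinity. Then, with $W=(\eta-\theta)^2/2\sigma^2$,*

$$\mathrm{eff}(U,\theta)\le\liminf_{\eta\to\theta,\ \eta\ne\theta}\ \frac{\int(1-e^{-W})}{\int W}.$$

By the uniform law of large numbers, the proposition applies to least squares over any $\Theta$ of finite bracketing entropy.

## 4. Examples

**Example 1. Continuous functions.** Let $\mathcal X$ be a compact metric space. In either model, let $\Theta$ be any convex class of continuous functions with values in $[M_1,M_2]$. Then $\Theta$ is separable in the supremum norm. Its intersection with a supremum-norm ball of diameter $\varepsilon^{1/2}$ is convex and $\varepsilon$-flat. By Theorem 4(a), a generator exists. This covers the parameter spaces of Examples 2, 3 and 5 of Shen (2001), and it requires no common modulus of continuity.

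**Example 2. Monotone regression.** Let $\nu$ be uniform on $[0,1]$, and let $\Theta$ consist of all nondecreasing functions with values in $[0,L]$. For two of the step functions $L1_{[a,1]}$, the function $V$ takes only the values $0$ and $L^2/8\sigma^2$. Parts (b) and (c) of Theorem 3 give

$$\mathrm{eff}(\Theta)=\kappa(L^2/8\sigma^2)<1, \tag{4.1}$$

and this value is attained.

Letting $a\to1$ in Proposition 2 shows that least squares has efficiency at most $\kappa(L^2/2\sigma^2)$ at $\theta=0$. For $L=4\sigma$, the best efficiency is about $0.43$, while that of least squares is below $0.125$. By Example 1, restricting $\Theta$ to its continuous members raises the best efficiency to one.

**Example 3. Sobolev balls.** In the regression model let $\nu$ be uniform on $[0,1]^d$. For an integer $k\ge1$, $1\le p<\infty$ and $M>0$, let

$$\Theta=\{\theta:0\le\theta\le L,\ \|\theta\|_{W^{k,p}}\le M\}.$$

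*If $kp\ge d$, a generator exists. If $kp<d$, then (4.1) holds.*

Suppose $kp\ge d$. Then $W^{k,p}\subset W^{1,d}$ by the Sobolev embedding theorem. The Gagliardo-Nirenberg inequality (Nirenberg (1959)) gives

$$\|u\|_4^4\le C_d\|u\|_{W^{1,d}}^2\|u\|_2^2 .$$

Hence small balls of the separable space $W^{1,d}$ meet $\Theta$ in convex $\varepsilon$-flat sets, and Theorem 4(a) applies. This includes the case $kp=d$, $p>1$, in which $\Theta$ contains discontinuous functions.

Suppose $kp<d$. Take a smooth nonzero $\psi$, compactly supported in $(0,1)^d$, with $0\le\psi\le L$. Let $\psi_j$ be copies of $\psi$, of the same height, on disjoint cubes of sides $s_j$. Their norms are $O(s_j^{d/p-k})$. If the $s_j$ are small enough, all the sums $\sum\omega_j\psi_j$ with $\omega_j\in\{0,1\}$ therefore belong to $\Theta$. For any two distinct sums, the ratio $\int(1-e^{-V})/\int V$ equals its value for $V=\psi^2/8\sigma^2$. This value tends to $\kappa(L^2/8\sigma^2)$ as $\psi\to L$ in measure, and Theorem 3 gives (4.1).

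**Example 4. Convex functions.** Let $\nu$ be uniform on a convex body $\mathcal X\subset\mathbb R^d$. Let $\Theta$ be either all convex regression functions with values in $[0,1]$, or all convex $\nu$-densities with values in $[1/2,2]$. *If $\mathcal X$ is a polytope, a generator exists. Otherwise $\mathrm{eff}(\Theta)<1$.* The shape of the domain is also known to affect minimax rates (Han and Wellner (2016)).

A bounded convex function on the interior of a polytope extends continuously to the polytope (Gale, Klee and Rockafellar (1968)). So the first assertion follows from Example 1. Least squares is nevertheless not a generator, as one sees by applying Proposition 2 at $\theta=0$ to shrinking cap functions $\psi_j$ of the kind constructed next, placed at a vertex.

If $\mathcal X$ is not a polytope, it has infinitely many extreme points. It then has infinitely many exposed points, since these are dense among the extreme points (Rockafellar (1970, Theorem 18.6)). Choose exposed points $z_j$ with pairwise disjoint neighborhoods. Choose affine functions $l_j$ with $\max_{\mathcal X}l_j=l_j(z_j)=1$ such that the caps $C_j=\{x\in\mathcal X:l_j(x)\ge0\}$ lie in these neighborhoods. Put $\psi_j=\max(l_j,0)$.

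Contracting $C_j$ by the factor $1/2$ toward $z_j$ shows that $l_j\ge1/2$ on at least the fraction $2^{-d}$ of $C_j$. Contracting toward a point where $l_j=0$ shows the same for $l_j\le1/2$.

(a) *Regression.* The uncountably many sums $\sum\omega_j\psi_j$, $\omega_j\in\{0,1\}$, belong to $\Theta$. Any two of them satisfy $\|\eta-\theta\|_4^4\ge2^{-4-d}\|\eta-\theta\|_2^2$. For $\varepsilon<2^{-4-d}$, an $\varepsilon$-flat set contains at most one of them. Theorem 4(b) gives $\mathrm{eff}(\Theta)<1$.

(b) *Densities.* Let $\theta_\omega\in\Theta$ be the density proportional to $1+\sum\omega_j\psi_j$. For $\omega\ne\omega'$, let $C$ be the union of the caps with $\omega_j\ne\omega_j'$, and let $\pi$ give mass $1/2$ to each of $\theta_\omega$ and $\theta_{\omega'}$. The two normalizing constants differ by at most $\nu(C)$. By (3.1),

$$H(\pi)\le\tfrac12K(\theta_\omega,\theta_{\omega'})\le\|\theta_\omega-\theta_{\omega'}\|_2^2\le9\nu(C).$$

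On each cap $C_j\subset C$, the density $p_\pi$ of $P_\pi$ equals $a(1+l_j)^{1/2}$, with $1/2\le a\le1$. Take $\eta\in\Theta$ and put $u=\eta-p_\pi$. For $x\in C_j$ with $l_j(x)\le1/2$, write $x_s=z_j+s(x-z_j)$. The function $\eta$ is convex, while the second derivative of $a(1+l)^{1/2}$ is below $-1/32$ for $0\le l\le1$. Hence

$$u(x_1)-2u(x_{3/4})+u(x_{1/2})\ge2^{-11}.$$

Integrating over these $x$ gives $2^{-11-d}\nu(C_j)\le2^{d+2}\int_{C_j}|u|$. By the Cauchy-Schwarz inequality,

$$K(\eta,P_\pi)\ge h^2(\eta,P_\pi)\ge\|u\|_2^2/8\ge\gamma\nu(C),\qquad\gamma=2^{-29-4d}.$$

By (3.1) and (3.2), a $c$-set that contains two of the $\theta_\omega$ has $c\le9/(9+\gamma)$. Theorem 2 gives $\mathrm{eff}(\Theta)<1$.

**Example 5. Normal means.** Let $Y$ be normal with identity covariance and mean $\theta\in\Theta\subset\mathbb R^d$. Conditions A1)-A2) hold. Theorem 1 says that a $c$-efficient estimate exists if and only if some map $T:\mathbb R^d\to\bar\Theta$ fixes each point of $\Theta$ and satisfies

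$$\limsup_{x\to\theta}|Tx-\theta|^2/|x-\theta|^2\le1/c\quad\text{for all }\theta\in\Theta. \tag{4.2}$$

Indeed, if $K(Q,\theta)<\infty$, then $Q$ has a mean $x$ and $K(Q,\theta)\ge|x-\theta|^2/2$. So, given $T$, we may take $f_Q=|Tx-\cdot|^2/2$. Conversely, let $Q$ be normal with mean $x$ and identity covariance. Feasibility and compactness yield a point $Tx\in\bar\Theta$ with $|Tx-\cdot|^2/2\le f_Q$.

We construct *a set $\Theta\subset\mathbb R^2$ with $\mathrm{eff}(\Theta)=1$ and no generator*. Let the integers $m_k\in[4,k+3]$ take each value $m\ge4$ infinitely often. Put $R_1=1$ and $R_{k+1}=(k+3)^{-5}R_k$. Let $C$ be the set of sums $\sum R_k\xi_k$ in which the digit $\xi_k$ is $(-1,0)$, $(1,0)$ or the *middle digit* $(m_k^{-3},m_k^{-2})$. To each partial sum $u=\sum_{l<k}R_l\xi_l$ attach the *hole*

$$J_u=u+R_k\big([-m_k^{-4},m_k^{-4}]\times[0,2m_k^{-2}]\big).$$

All points of $C$ and all holes that continue $u+R_k\xi_k$ lie within $2R_{k+1}$ of that point. They are therefore at distance at least $m_k^{-3}R_k/2$ from $J_u$. Thus the holes are disjoint, miss $C$, and accumulate only on $C$.

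To form $\Theta$, remove all the holes from the plane. Remove also each point of $C$ that, for some $m$, uses the middle digit at infinitely many $k$ with $m_k=m$. Then $\bar\Theta$ is the complement of the interiors of the holes.

(a) *The best efficiency is one.* Fix $M$. Let $T$ be the identity off the holes. In a hole with $m_k\le M$, let $T$ move points vertically to the bottom edge. In any other hole, let it move them horizontally to the nearer side. In (4.2) we need only consider $\theta\in\Theta\cap C$ and points $x\to\theta$ lying in holes $J_u$, whose levels $k$ then tend to infinity. There are three cases.

- The digits of $u$ and $\theta$ first differ at some $l<k$. Then $|x-\theta|\ge R_l/2$ and $|Tx-x|\le R_{l+1}$, with $l\to\infty$.
- The point $u$ is a partial sum of $\theta$ and $m_k>M$. Then $|Tx-x|\le2|x-\theta|/M$.
- The point $u$ is a partial sum of $\theta$ and $m_k\le M$. For large $k$, the digit $\xi_k$ of $\theta$ is $(\pm1,0)$. So $T$ does not increase the distance to $u+R_k\xi_k$, which differs from $\theta$ by $o(|x-\theta|)$.

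Hence (4.2) holds with $c=(1+2/M)^{-2}$.

(b) *There is no generator.* Given any $T$, choose digits successively. At step $k$ write $m=m_k$, and use coordinates with origin at the current partial sum and unit $R_k$. Let $x=(0,m^{-2})$ be the center of the hole, and let $z=Tx$.

- If $|z_1|\ge m^{-4}$, choose $\xi_k=(\pm1,0)$ on the side opposite to $z$. Then $|z-\xi_k|^2\ge(1+m^{-4})|x-\xi_k|^2$.
- Otherwise $|z_2-m^{-2}|\ge m^{-2}$. The first time this happens for a given $m$, choose the middle digit, so that $|z-\xi_k|\ge4|x-\xi_k|$. On later occasions choose $(1,0)$.

The resulting sum $\theta$ lies in $\Theta$, and at step $k$ it differs from $\xi_k$ by $o(|x-\xi_k|)$. If the middle digit is chosen infinitely often, the upper limit in (4.2) is at least 16. If not, there is an $m$ for which the second case never occurs, and the upper limit is at least $1+m^{-4}$. So (4.2) fails for $c=1$.

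## 5. Proofs

We first prove five lemmas, assuming A1)-A2) throughout. We use the identity $K(Q,\theta)=K(Q,\eta)+\int\log(p_\eta/p_\theta)\,dQ$, valid when $K(Q,\eta)<\infty$. We also use the variational inequality $\int u\,dQ\le K(Q,\eta)+\log E_\eta e^u$. Together they give, for $\varepsilon>0$,

$$K(Q,\theta)\le(1+\varepsilon)K(Q,\eta)+\varepsilon\log E_\eta(p_\eta/p_\theta)^{1/\varepsilon}. \tag{5.1}$$

**Lemma 1.** (a) *Fix $\theta$ and $0<\varepsilon<1$. For $\eta$ close enough to $\theta$, the following hold for all $Q$, all $n$ and all events $A$ determined by $Y_1,\ldots,Y_n$:*

$$K(Q,\theta)\le(1+\varepsilon)K(Q,\eta)+\varepsilon,\qquad K(Q,\eta)\le(1+\varepsilon)K(Q,\theta)+\varepsilon,$$

$$P_\theta(A)\le e^{n\varepsilon}P_\eta(A)^{1-\varepsilon}.$$

(b) *If $E_\zeta(p_\zeta/p_\theta)\le2$ and $\max\{K(Q,\zeta),K(Q',\zeta)\}\le y$, where $0<y\le1$, then $K(Q',\theta)\le K(Q,\theta)+9y^{1/2}$.*

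(c) *If $K(Q,\theta)<I(t,\theta)$, then the probability that $K(U_n,\theta)\ge t$ tends to zero under sampling from $Q$.*

**Proof.** (a) Apply (5.1) twice and Hölder's inequality once, using A2) with $a=1+1/\varepsilon$, $-1/\varepsilon$ and $1-1/\varepsilon$ respectively.

(b) Put $u=\log(p_\zeta/p_\theta)$, so that $E_\zeta e^{|u|}\le3$. For $|s|\le1$ we have $e^{su}\le1+su+s^2e^{|u|}$, and hence $\log E_\zeta e^{su}\le sE_\zeta u+3s^2$. The variational inequality with $s=\pm y^{1/2}$ gives $|\int u\,dQ-E_\zeta u|\le4y^{1/2}$, and likewise for $Q'$. Therefore $K(Q',\theta)-K(Q,\theta)\le y+8y^{1/2}$.

(c) This is Bahadur's change of measure. Let $A_n$ be the event in question, and take $K(Q,\theta)<y<I(t,\theta)$. By the law of large numbers,

$$Q^n(A_n)\le Q^n\Big(\sum_{i\le n}\log\frac{dQ}{dP_\theta}(Y_i)>ny\Big)+e^{ny}P_\theta(A_n)\to0. \qquad\square$$

**Lemma 2.** *Given $\theta_1,\theta_2,\ldots$ in $\Theta$, there are random probability measures $\hat Q_n=\hat Q_n(Y_1,\ldots,Y_n)$, each taking finitely many values, such that for all $i$ and all $x>0$,*

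$$\limsup_{n\to\infty}n^{-1}\log P_{\theta_i}(K(\hat Q_n,\theta_i)>x)\le-x.$$

**Proof.** For $m\ge2$, choose a finite partition $A_0,A_1,\ldots,A_{k_m}$ of the sample space with two properties, for all $i\le m$. First, $P_{\theta_i}(A_0)\le1/m$. Second, each $A_j$ with $j\ge1$ has positive measure, and $\log(p_{\theta_1}/p_{\theta_i})$ oscillates by at most $1/m$ on it. Let $m=m(n)\to\infty$ so slowly that $k_m\log(n+1)=o(n)$.

Let $u$ be the fraction of the sample in $A_0$. Define $\hat Q_n$ as the mixture of the laws $P_{\theta_1}(\cdot\mid A_j)$, $j\ge1$, with weights proportional to the cell counts. If $u=1$, put $\hat Q_n=P_{\theta_1}$.

Let $K_i$ be the information of the vector of all cell frequencies with respect to the cell probabilities under $\theta_i$. The usual multinomial bound (Hoeffding (1965)) is

$$P_{\theta_i}(K_i>y)\le(n+1)^{k_m+1}e^{-ny}.$$

If $K_i\le y$ and $i\le m$, then $u\le(y+\log2)/\log m$. For large $m$, the chain rule then gives

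$$K(\hat Q_n,\theta_i)\le\frac y{1-u}-\log\Big(1-\frac1m\Big)+\frac1m .$$

For $y<x$ the right side is eventually below $x$. Let $y\uparrow x$. $\square$

The next lemma combines the pieces of a decomposition. Its rule prefers an earlier piece unless a later one fits far better.

**Lemma 3.** *Let $0<c_0\le c_1\le\cdots\le1$ have limit $c$. For each $m\ge0$, let $F_{m1},F_{m2},\ldots$ be closed sets covering $\Theta$. Suppose that, for every $Q$ and every sequence $j_0,j_1,\ldots$, the function*

$$f^0(\theta)=\inf\{K(Q,\theta)/c_m:\ m\ge0,\ \theta\in F_{0j_0}\cap\cdots\cap F_{mj_m}\} \tag{5.2}$$

*is feasible. Then there are feasible functions $f_Q$ satisfying (2.2).*

**Proof.** *Construction.* By A2), for each $\theta$ there is $x_\theta\in(0,c_0/2]$ such that $E_\zeta(p_\zeta/p_\theta)\le2$ whenever $h(\zeta,\theta)\le3x_\theta^{1/2}$. Given $Q$, put

$$r_j=\inf\{K(Q,\theta):\theta\in F_{0j}\},\qquad r_*=\inf_jr_j.$$

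If $r_*\ge1$, set $f_Q\equiv\infty$. If $r_*=0$, set $r=0$ and $f^0\equiv\infty$.

If $0<r_*<1$, let $j_0$ minimize $r_j^{3^{-j}}$. The minimum exists, because some term is below one and the lower limit of the terms is at least one. Put $r=r_{j_0}\in(0,1)$. For $m\ge1$, let $j_m$ be the first $j$ for which $F_{mj}$ meets the nonempty set

$$N=\{\theta:K(Q,\theta)\le r^{1/3}\}.$$

Let $f^0$ be given by (5.2).

In both cases with $r_*<1$, define

$$f_Q(\theta)=\min\{f^0(\theta),\ K(Q,\theta)+9(r/c_0)^{1/2}\}\quad\text{if }\max\{K(Q,\theta),r\}\le x_\theta, \tag{5.3}$$

and $f_Q(\theta)=f^0(\theta)$ otherwise.

*Feasibility.* Fix a finite $S$, $\delta>0$ and $y>r$. There are $\zeta,\eta\in\Theta$ with

$$K(Q,\zeta)<y,\qquad K(\eta,\zeta)<y/c_0,\qquad K(\eta,\cdot)\le f^0+\delta\ \text{ on }S.$$

If $r_*=0$, take $\eta=\zeta$. Otherwise take $\zeta\in F_{0j_0}$, and use the feasibility of $f^0$ on $S\cup\{\zeta\}$ with a small enough tolerance.

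Suppose $\theta\in S$ falls under (5.3). For $y$ close to $r$ we have $y\le2x_\theta$, so $y/c_0\le1$ and $h(\zeta,\theta)\le3x_\theta^{1/2}$. Lemma 1(b) gives $K(\eta,\theta)\le K(Q,\theta)+9(y/c_0)^{1/2}$. Taking $y$ close enough to $r$ proves (2.1) for $f_Q$.

*Verification of (2.2).* Fix $\theta$ and an integer $M$. Let $i_m$ be the first index with $\theta\in F_{mi_m}$. The union $E$ of the sets $F_{mj}$ with $m\le M$ and $j<i_m$ is closed and misses $\theta$. Its distance from $\theta$ is thus at least $2\rho$ for some $\rho\in(0,1)$.

Let $K(Q,\theta)\le x$, where $x$ is so small that

$$x\le x_\theta,\qquad x^{1/3}<\rho^2,\qquad x^{3^{-i_0}}<\rho^2.$$

Then $K(Q,\cdot)\ge\rho^2$ on $E$, by the triangle inequality for $h$.

Suppose $r_*>0$. Since $r_{i_0}\le x$ and $r_j\ge\rho^2$ for $j<i_0$, we have $j_0\ge i_0$. Moreover, $j_0>i_0$ implies $r\le r_{i_0}^3\le x^3$. So only two possibilities arise, the first of which includes $r_*=0$.

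- If $r\le x^3$, then (5.3) gives $f_Q(\theta)\le x+9c_0^{-1/2}x^{3/2}$.
- If $r>x^3$, then $j_0=i_0$ and $r\le x$. The set $N$ contains $\theta$ and misses $E$. Hence $j_m=i_m$ for all $m\le M$, and $f_Q(\theta)\le x/c_M$.

The upper limit in (2.2) is therefore at most $1/c_M$. Let $M\to\infty$. $\square$

The last two lemmas concern the models of Section 3.

**Lemma 4.** (a) *Let $0<c_\theta\le1$ for $\theta\in F$. The function $K(Q,\theta)/c_\theta$ on $F$ is feasible for all $Q$ if and only if $\inf_{\eta\in\Theta}\sum\pi_\theta c_\theta K(\eta,\theta)\le H(\pi)$ for all $\pi$ on $F$.*

(b) *There is a constant $B$ such that $\|\eta-\theta\|_2^2\le BK(\eta,\theta)$ for all $\eta,\theta\in\Theta$, and $K(\bar\theta,P_\pi)\le B\int v^2$ for all $\pi$.*

**Proof.** (a) For necessity, take $Q=P_\pi$ and use (3.1).

For sufficiency, let $S\subset F$ be finite. We may assume $K(Q,\cdot)$ is finite on $S$. Consider the set of $z\in\mathbb R^S$ such that, for some $\eta\in\Theta$, $z_\theta\ge c_\theta K(\eta,\theta)$ for all $\theta\in S$. It is closed upward, and it is convex because each $K(\cdot,\theta)$ is convex. If its closure missed the vector $(K(Q,\theta))_{\theta\in S}$, a separating hyperplane would give a $\pi$ with

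$$\sum\pi_\theta K(Q,\theta)<\inf_\eta\sum\pi_\theta c_\theta K(\eta,\theta)\le H(\pi).$$

This contradicts (3.1).

(b) In the regression model put $V=v/2\sigma^2$. Completing the square gives

$$\inf_\eta\sum\pi_\theta K(\eta,\theta)=\sum\pi_\theta K(\bar\theta,\theta)=\int V,\qquad H(\pi)=-\log\int e^{-V}\ge\int(1-e^{-V}). \tag{5.4}$$

By (3.1), $K(\bar\theta,P_\pi)\le\int V^2/2$. The other inequality is immediate.

In the density model, $K(\eta,\theta)\ge h^2(\eta,\theta)\ge\|\eta-\theta\|_2^2/4M_2$. Put $q=\prod\theta^{\pi_\theta}$. Expanding the logarithm about $\bar\theta$ gives

$$0\le\bar\theta-q\le M_2\log(\bar\theta/q)\le M_2v/2M_1^2.$$

Using $\log s\le s-1$ twice,

$$K(\bar\theta,P_\pi)=\int\bar\theta\log\frac{\bar\theta}q+\log\int q\le\int\frac{(\bar\theta-q)^2}q\le\frac{M_2^2}{4M_1^5}\int v^2. \qquad\square$$

**Lemma 5.** *Let $G_0\supset G_1\supset\cdots$ be convex subsets of $\Theta$, where $G_m$ is $\alpha^24^{-m}$-flat. For $\theta\in G_0$ put $m(\theta)=\sup\{m:\theta\in G_m\}$. Then every $\pi$ on $G_0$ satisfies*

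$$\int v^2\le64\alpha^2\sum\pi_\theta2^{-m(\theta)}\|\theta-\bar\theta\|_2^2 .$$

**Proof.** By truncating $m(\theta)$ and passing to the limit, we may assume that it has a finite maximum $M$ on the support of $\pi$. For $m\le M$, let $w_m$ be the $\pi$-mass of $\{m(\theta)\ge m\}$, and let $\bar\theta_m$ be the conditional mean of $\theta$ on that set. Convexity gives $\bar\theta_m\in G_m$.

Repeated decomposition of the variance gives $v=\sum_{m\le M}(a_m+b_m)$, where

$$a_m=\sum_{m(\theta)=m}\pi_\theta(\theta-\bar\theta_m)^2,\qquad b_m=w_{m+1}(\bar\theta_{m+1}-\bar\theta_m)^2,\qquad b_M=0.$$

Put $A_m=\sum_{m(\theta)\le m}\pi_\theta\|\theta-\bar\theta\|_2^2$. Since $w_l(\bar\theta_l-\bar\theta)=-\sum_{m(\theta)<l}\pi_\theta(\theta-\bar\theta)$, we have

$$w_l^2\|\bar\theta_l-\bar\theta\|_2^2\le A_m\quad\text{for }l\le\min(m+1,M).$$

Write $\varepsilon_m=\alpha^24^{-m}$. The Cauchy-Schwarz inequality and the flatness of $G_m$ give

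$$\int a_m^2\le\varepsilon_mw_m\sum_{m(\theta)=m}\pi_\theta\|\theta-\bar\theta_m\|_2^2\le\varepsilon_m\big(2A_m+2w_m^2\|\bar\theta_m-\bar\theta\|_2^2\big)\le4\varepsilon_mA_m.$$

Since $w_{m+1}\le w_m$, we also have, for $m<M$,

$$\int b_m^2\le\varepsilon_mw_{m+1}^2\|\bar\theta_{m+1}-\bar\theta_m\|_2^2\le4\varepsilon_mA_m .$$

Hence $\|v\|_2\le4\alpha\sum2^{-m}A_m^{1/2}$, and so $\int v^2\le32\alpha^2\sum2^{-m}A_m$. Interchanging the sums over $m$ and $\theta$ gives the result. $\square$

**Proof of Theorem 1.** Suppose $U$ is $c$-efficient, and define

$$f_Q(\theta)=\inf\{t>0:I(t,\theta)>K(Q,\theta)\}.$$

The function $I(\cdot,\theta)$ is nondecreasing. By Lemma 1(c), the point $\eta=U_n$ satisfies (2.1) for $f_Q$ with $Q$-probability tending to one. Thus $f_Q$ is feasible. For $0<c'<c$ and small $x$ we have $I(x/c',\theta)>x$, so $\phi(x,\theta)\le x/c'$. This proves (2.2).

Conversely, let the $f_Q$ be given. For positive rationals $x$ and $t$, put $\Theta_{x,t}=\{\theta:\phi(x,\theta)<t\}$. Choose a sequence $\theta_1,\theta_2,\ldots$ containing a dense subset of each $\Theta_{x,t}$, and take $\hat Q_n$ from Lemma 2. For each of the finitely many values of $\hat Q_n$, use feasibility to choose $U_n\in\Theta$ with

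$$K(U_n,\theta_i)\le f_{\hat Q_n}(\theta_i)+1/n,\qquad i\le n.$$

If $\theta_i\in\Theta_{x,t}$ and $n$ is large, then $K(U_n,\theta_i)\ge t$ implies $K(\hat Q_n,\theta_i)>x$. Hence $I(t,\theta_i)\ge x$.

Now approximate an arbitrary $\theta\in\Theta_{x,t}$ by such $\theta_i$. Lemma 1(a) gives

$$I((1+\varepsilon)t+\varepsilon,\theta)\ge(1-\varepsilon)x-\varepsilon\quad\text{for every }0<\varepsilon<1.$$

It follows that $I(s,\theta)\ge x$ whenever $x>0$ is rational and $s>\phi(x,\theta)$. For $0<c'<c$ and small $s$, (2.2) shows that this applies to all rational $x\le c's$. Thus $\mathrm{eff}(U,\theta)\ge c$. $\square$

**Proof of Theorem 2.** The closure of a $c$-set $F$ is a $c$-set. To see this, replace each point of a finite $S\subset\bar F$ by a nearby point of $F$. By Lemma 1(a), there is $\eta\in\Theta$ with

$$K(\eta,\theta)\le(1+\varepsilon)\Big[\frac{(1+\varepsilon)K(Q,\theta)+\varepsilon}c+\varepsilon\Big]+\varepsilon,\qquad\theta\in S,$$

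and $\varepsilon$ is arbitrary.

If $\Theta$ is a countable union of $c$-sets, let $F_{0j}$ be their closures. Put $F_{mj}=\Theta$ for $m\ge1$, and $c_m=c$ for all $m$. Lemma 3 and Theorem 1 yield a $c$-efficient estimate.

Now let $c<\mathrm{eff}(\Theta)$, and take $U$ with $\mathrm{eff}(U,\theta)>c$ for all $\theta$. The sets

$$\{\theta:I(t,\theta)>ct\text{ for all }0<t\le\tau\},\qquad\tau=1,\tfrac12,\tfrac13,\ldots,$$

cover $\Theta$. By A2) and the Cauchy-Schwarz inequality, $E_\zeta(p_\zeta/p_\theta)\to1$ when $\zeta$ and $\theta$ tend to a common point of $\Theta$. By separability, each of the displayed sets is therefore a countable union of sets $F$ on which $\log E_\zeta(p_\zeta/p_\theta)\le\tau/3$. By (5.1),

$$K(\eta,\theta)\le2K(\eta,\zeta)+\tau/3\quad\text{for }\eta\in\Theta\text{ and }\zeta,\theta\in F. \tag{5.5}$$

It remains to show that each such $F$ is a $c$-set. Given $Q$, $\delta>0$ and a finite $S\subset F$, put $t_\theta=K(Q,\theta)/c+\delta$. If every $t_\theta$ exceeds $\tau/3$, then any $\eta\in S$ satisfies $K(\eta,\theta)\le t_\theta$ on $S$, by (5.5).

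Otherwise $t_\zeta\le\tau/3$ for some $\zeta\in S$. Whenever $t_\theta\le\tau$ we have $I(t_\theta,\theta)>ct_\theta>K(Q,\theta)$. Lemma 1(c) then supplies one $\eta\in\Theta$ with $K(\eta,\theta)<t_\theta$ for all these $\theta\in S$. For the remaining $\theta\in S$, (5.5) gives $K(\eta,\theta)\le\tau<t_\theta$. $\square$

**Proof of Theorem 3.** Part (a) is Lemma 4(a) with $c_\theta=c$.

For (b), note that $v\le L^2/4$. In (5.4) we thus have $1-e^{-V}\ge\kappa(L^2/8\sigma^2)V$. So $\Theta$ itself is a $\kappa(L^2/8\sigma^2)$-set, and Theorem 2 applies.

For (c), let $\eta$ and $\theta$ lie in a $c$-set, and give each of them mass $1/2$. Then $V=(\eta-\theta)^2/8\sigma^2$ in (5.4). With $u=\int(1-e^{-V})\le\int V$, part (a) gives $c\int V\le-\log(1-u)\le u/(1-u)$. Therefore

$$c\Big(1-\int V\Big)\int V\le\int(1-e^{-V}). \tag{5.6}$$

If $0<c<\mathrm{eff}(\Theta)$, some $c$-set contains uncountably many points of the given subset. By separability, it contains distinct pairs of them with $\int V$ arbitrarily small. Then (5.6) gives $c\le\lambda$. $\square$

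**Proof of Theorem 4.** (a) Take $B$ from Lemma 4(b), and choose $\alpha>0$ with $64\alpha^2B^2=1/2$. For each $m\ge0$, cover $\Theta$ by countably many convex $\alpha^24^{-m}$-flat sets $F_{mj}$. Closure in $\Theta$ preserves convexity, and it preserves flatness by bounded convergence. So we may take these sets closed.

Given $j_0,j_1,\ldots$, put $G_m=F_{0j_0}\cap\cdots\cap F_{mj_m}$. By (3.1) and Lemmas 4(b) and 5, every $\pi$ on $G_0$ satisfies

$$\sum\pi_\theta K(\bar\theta,\theta)-H(\pi)=K(\bar\theta,P_\pi)\le\sum\pi_\theta2^{-m(\theta)-1}K(\bar\theta,\theta).$$

Since $\bar\theta\in\Theta$, Lemma 4(a) applies with $c_\theta=1-2^{-m(\theta)-1}$. It shows that (5.2) is feasible with $c_m=1-2^{-m-1}$. Lemma 3 and Theorem 1 now give a generator.

(b) We have $v=\frac12\sum_{\eta,\theta}\pi_\eta\pi_\theta(\eta-\theta)^2$. For $\pi$ on an $\varepsilon$-flat set, Jensen's inequality therefore gives $\int v^2\le(\varepsilon/2)\int v$. By (5.4),

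$$H(\pi)\ge\int V-\frac12\int V^2\ge\Big(1-\frac\varepsilon{8\sigma^2}\Big)\int V.$$

So for $\varepsilon<8\sigma^2$ the set is a $(1-\varepsilon/8\sigma^2)$-set, and sufficiency follows from (2.3).

Conversely, suppose $\mathrm{eff}(\Theta)=1$ and let $0<c<1$. Cover $\Theta$ by countably many $c$-sets. Subdivide them so that $\int V\le1-c$ for every pair in a piece, where $V=(\eta-\theta)^2/8\sigma^2$. With $\gamma=\frac12\exp(-L^2/8\sigma^2)$, (5.6) gives

$$c^2\int V\le\int(1-e^{-V})\le\int V-\gamma\int V^2 .$$

Each piece is thus $8\sigma^2(1-c^2)/\gamma$-flat. Let $c\to1$. $\square$

**Proof of Proposition 2.** Let $Q$ have regression function $\eta$ and design density proportional to $e^{-W}$. Then $K(Q,\theta)=-\log\int e^{-W}$. Under $Q$, $K(U_n,\theta)$ tends in probability to $\int W$. By Lemma 1(c),

$$I(t,\theta)\le-\log\int e^{-W}\quad\text{for every }t<\int W.$$

Divide by $t$, take $t/\int W$ close to one, and let $\eta\to\theta$. $\square$

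## References

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22**, 229-252.

Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics. *Ann. Math. Statist.* **38**, 303-324.

Bahadur, R. R. (1983). Large deviations of the maximum likelihood estimate in the Markov chain case. In *Recent Advances in Statistics*, 273-286. Academic Press, New York.

Bahadur, R. R., Gupta, J. C. and Zabell, S. L. (1980). Large deviations, tests and estimates. In *Asymptotic Theory of Statistical Tests and Estimation*, 33-64. Academic Press, New York.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22**, 106-117.

Ermakov, M. (2025). Bahadur asymptotic efficiency in the zone of moderate deviation probabilities. arXiv:2504.19331.

Gale, D., Klee, V. and Rockafellar, R. T. (1968). Convex functions on convex polytopes. *Proc. Amer. Math. Soc.* **19**, 867-873.

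Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Hayashi, M. (2006). Two non-regular extensions of large deviation bound. arXiv:math/0604197.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369-401.

Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators. *Ann. Statist.* **14**, 648-664.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22**, 77-108.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1**, 277-330.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* **13**, 115-162.

Puhalskii, A. and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* **4**, 203-272.

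Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Rukhin, A. L. (1983). Convergence rates of estimators of a finite parameter: how small can error probabilities be? *Ann. Statist.* **11**, 202-207.

Shen, X. (2001). On Bahadur efficiency and maximum likelihood estimation in general parameter spaces. *Statist. Sinica* **11**, 479-498.

Sievers, G. L. (1978). Estimates of location: a large deviation comparison. *Ann. Statist.* **6**, 610-618.

Tuncel, E. (2005). On error exponents in hypothesis testing. *IEEE Trans. Inform. Theory* **51**, 2945-2950.
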